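\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,hyperref}
\floatstyle{boxed}
\newfloat{Algorithm}{th}{loa}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb F_2^m}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{A Counterexample to the Optimality of Belief Propagation\\ among Tractable Algorithms in Multi-Community\\ Contextual Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation for the sparse stochastic block model, and its extension AMP--BP to high-dimensional node features, are conjectured to be optimal among tractable algorithms. We show that this is false for general affinity matrices. For every $\epsilon>0$ and every strength of the features we construct a model with a large constant number of balanced groups, a common constant average degree and some zero affinities. In this model a polynomial-time algorithm that sees only the graph recovers a fraction $1-\epsilon$ of the memberships. AMP--BP, given also the features and up to a quarter of the labels, has test accuracy at most $\epsilon$ after any fixed number of iterations, and so does every bounded-depth local estimator. Two further results hold when a fraction of labels in $(0,1/4]$ is fixed before the model is chosen. The marginals of AMP--BP stay spread out however long it is run, and an algorithm that uses the labels achieves the same separation arbitrarily far below the Kesten--Stigum threshold.
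\end{abstract}

\section{Introduction}
This paper is about the best accuracy that polynomial-time algorithms can reach in the sparse stochastic block model (SBM), and in the contextual model (CSBM) of \cite{DSMM}, where the nodes also carry high-dimensional Gaussian features.

The accepted answer comes from \cite{DKMZ}: it is the accuracy of belief propagation (BP). Where BP is not Bayes-optimal the problem is said to be in a hard phase, and no efficient method is expected to do better. The same picture was drawn for the semi-supervised SBM in \cite{ZMZ}. Duranthon and Zdeborov\'a \cite{DZ} derived the AMP--BP algorithm for the semi-supervised CSBM. They stated it for two groups and also for any number of groups with any symmetric affinity matrix. They conjectured that it is optimal among tractable algorithms, and proposed it as the baseline for graph neural networks (GNNs).

Conjectures of this type have a familiar exception. BP can fail on noiseless linear equations, which Gaussian elimination solves \cite{MM}. The block model looks safe from this exception. Its edges have no coefficient, type or orientation, and all of them impose the same relation on their two ends.

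We prove that it is not safe. We construct affinity matrices for which the coefficients of a linear system are themselves part of the hidden memberships, and we show that they can be recovered on almost all nodes without a single error. The resulting algorithm uses no label and no feature, and its accuracy is arbitrarily close to one (Theorem~\ref{thm:algo}). On the same instances AMP--BP, with the features and up to a quarter of the labels, has accuracy arbitrarily close to zero after any fixed number of iterations (Theorem~\ref{thm:local}). If the fraction of labels is fixed in advance, we control its marginals at all iterations on the finite graph (Theorem~\ref{thm:all}). We then also obtain a semi-supervised separation far below the Kesten--Stigum (KS) threshold.

Our models have many groups and some zero affinities, and we use both properties. The conjecture of \cite{DZ} is thus false in its multi-community form. Its two-group case is not affected, nor is the case of strictly positive affinities.

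\paragraph{Related work}
For two balanced groups the evidence is in favor of BP. Its optimality in the semi-supervised SBM is proved in \cite{YP}. The detectability threshold of the CSBM is established in \cite{LS} and reached in polynomial time in \cite{GHL}. For more groups, \cite{AS} reaches the KS threshold efficiently and crosses it in exponential time, and \cite{HS,DHSS} give low-degree evidence of hardness below it. Polynomial-time algorithms cross it when the number of groups exceeds the square root of the number of nodes \cite{CMSW,CGV}. We know of no earlier polynomial-time algorithm that beats the BP prediction in the standard sparse model with a constant number of groups.

Algebraic methods are known to defeat such predictions elsewhere, e.g.\ lattice reduction in noiseless clustering \cite{ZSWB}. We borrow several ideas. Our linear system is a finite-field version of parallel redrawing \cite{Wh}, and is related to Tanner codes \cite{Ta}. In the worst case, graphs with some labelled nodes can encode any constraint satisfaction problem \cite{FV}. Extracting an error-free core from a spectral estimate goes back to \cite{AK}. Our comparison of AMP--BP with a local estimator uses Gaussian conditioning \cite{BM} and is in the spirit of \cite{CMW}.

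\section{Setup}
\subsection{Multi-community contextual stochastic block model}
There are $N$ nodes with independent labels $s_i$, uniform among $r$ groups. Given the labels, each edge $(ij)$ is present independently with probability $C_{s_is_j}/N$, where $C$ is a known symmetric matrix. The feature matrix $B\in\mathbb R^{P\times N}$ has columns
\[
B_i=\sqrt{\mu/N}\,Ve_{s_i}+Z_i ,
\]
where the matrix of centroids $V\in\mathbb R^{P\times r}$ and the noise $Z$ have independent standard Gaussian entries. Each node is a training node independently with probability $\rho$, and its label is then revealed. The other nodes are test nodes. The prior $P_{U,i}$ is the point mass at $s_i$ for a training node and is uniform for a test node. The case $\mu=0$ is the SBM.

We let $N\to\infty$ with $N/P\to\alpha\in(0,\infty)$ and all other parameters fixed; ``whp'' refers to this limit. The accuracy of an estimator is the fraction of test nodes it labels correctly. For $\rho=0$ it is maximized over permutations of the groups.

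\subsection{AMP--BP and local estimators}
We recall the multi-community AMP--BP of \cite[appendix D]{DZ}. Let $\hat U^t\in\mathbb R^{N\times r}$ have the marginals $\hat u_i^t$ as rows. One iteration reads
\begin{gather}
A_U=\frac\mu N(\hat U^t)^T\hat U^t,\quad
A_V=\frac\mu N(\hat V^t)^T\hat V^t,\quad
\Sigma=\frac\mu N\sum_i\mathrm{diag}(\hat u_i^t)-A_U,\quad
h=\frac1N\sum_iC\hat u^t_i,\nonumber\\
\hat V^{t+1}=\Big(\sqrt{\tfrac\mu N}B\hat U^t-\hat V^t\Sigma\Big)(I+A_U)^{-1},\qquad
F=\sqrt{\tfrac\mu N}B^T\hat V^{t+1}-\tfrac\mu\alpha\hat U^t(I+A_U)^{-1},\label{eq:amp}\\
\chi_s^{i\to j,t+1}\propto P_{U,i}(s)\,e^{-h_s+F_{is}-(A_V)_{ss}/2}\prod_{l\in\partial i\setminus j}(C\chi^{l\to i,t})_s .\label{eq:bp}
\end{gather}
The marginal $\hat u_i^{t+1}$ is given by \eqref{eq:bp} with the product over all of $\partial i$. The estimated label is the first maximizer of the marginal.

The initialization is a small perturbation of the prior, drawn independently of the instance. We take $\hat u_i^0=P_{U,i}$ and $\|\hat V^0\|_F^2\le N$. The message $\chi^{i\to j,0}$ is $P_{U,i}$ multiplied entrywise by i.i.d.\ factors in $[1-2^{-m},1+2^{-m}]$, of a fixed law, and normalized. Here $m$ is the constant introduced below. The true label always keeps a positive weight, so the iteration is well defined.

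A \emph{local estimator of depth $t$} labels a node using only its neighborhood of radius $t$, the features and training labels in this neighborhood, and the true centroids $V$. This includes every message-passing GNN with $t$ layers, of any width, whose weights depend on the instance only through $V$.

\subsection{The affinity matrix}
Let $m$ be a large integer and $K=m^8$. A label is a pair $s=(\tau,p)$, made of a \emph{kind} $\tau\in[K]$ and a \emph{position} $p\in\F$. So $r=K2^m$. We write $\psi_a(p)=(-1)^{a\cdot p}$.

We fix a simple graph $H$ on the kinds and denote its adjacency by $\tau\sim\sigma$. Each edge of $H$ has a \emph{direction} $a_{\tau\sigma}=a_{\sigma\tau}\in\F$. Both are typical outcomes of a uniformly random choice; Lemma~\ref{lem:design} lists the properties we need. For $d\ge3m+1$ the model $\mathcal M(m,d)$ has affinities
\begin{equation}\label{eq:C}
C_{(\tau,p),(\sigma,q)}=
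\begin{cases}
6m\,\big(1+\psi_{a_{\tau\sigma}}(p+q)\big)&\text{if }\tau\sim\sigma,\\
Kd-6m\deg_H(\tau)&\text{if }\tau=\sigma,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Every group has average degree $d$. We call \emph{link} an edge between nodes of different kinds. A node has about $3m$ links, and every link $(ij)$ satisfies
\begin{equation}\label{eq:link}
a_{\tau_i\tau_j}\cdot(p_i+p_j)=0\pmod 2 .
\end{equation}
The observed graph does not show the directions, nor which edges are links.

\section{The Prune--Solve Algorithm}
If the kinds were known, \eqref{eq:link} would give about $3mN/2$ equations in $mN$ unknown bits. An accurate estimate of the kinds is not enough to use them, since a node with a wrong kind creates false equations. Algorithm~\ref{algo} therefore first builds a set $\Gamma$ of nodes on which all the estimated kinds $\hat\tau_i$ are correct.

It relies on the zeros of $C$. For $\tau\ne\sigma$ let
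\[
S(\tau,\sigma)=\{\kappa:\ \kappa\sim\tau,\ \kappa\not\sim\sigma,\ \kappa\ne\sigma\}.
\]
A node of kind $\tau$ usually has many neighbors with kind in $S(\tau,\sigma)$, while a node of kind $\sigma$ has none.

\begin{Algorithm}
\textbf{Input:} the graph, the parameters of the model and, if any, the training labels.

\medskip
\textbf{Kinds, unsupervised version.}
\begin{enumerate}
\item Split the nodes into $K$ clusters by spectral clustering and one round of majority vote. Name the clusters by matching their quotient graph with $H$. This gives $\hat\tau$; details are in appendix~\ref{app:algo}.
\item Start with $\Gamma=[N]$. Remove a node $i$ whenever, for some $\sigma\ne\hat\tau_i$, it has fewer than $9$ neighbors $j\in\Gamma$ with $\hat\tau_j\in S(\hat\tau_i,\sigma)$.
\end{enumerate}
\textbf{Kinds, semi-supervised version.} Put in $\Gamma$ the training nodes, and the nodes for which only one kind is equal or adjacent to the kind of each training neighbor. Call this kind $\hat\tau_i$.

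\medskip
\textbf{Positions.} Compute a basis of the solutions $x\in(\F)^N$ of the equations
\[
a_{\hat\tau_i\hat\tau_j}\cdot(x_i+x_j)=0\qquad\text{for the edges $(ij)$ inside $\Gamma$ with }\hat\tau_i\sim\hat\tau_j .
\]
Choose a basis vector $x$ that is not constant on any half of the nodes. If there are training nodes, add to $x$ the most frequent value of $x_i+p_i$ among them.

\medskip
\textbf{Output:} $(\hat\tau_i,x_i)$ for $i\in\Gamma$, and any label elsewhere.
\caption{\label{algo}\emph{The Prune--Solve algorithm.}}
\end{Algorithm}

The running time is polynomial in $N$, with an exponent that does not depend on $m$.

\begin{theorem}\label{thm:algo}
Prune--Solve has accuracy at least $1-100/m$ whp on $\mathcal M(m,d)$ in each of the following cases.
\begin{enumerate}
\item[(a)] Unsupervised version: $m$ exceeds an absolute constant, $d=m^{168}$ and $\rho\in[0,1/4]$.
\item[(b)] Semi-supervised version: $\rho\in(0,1/4]$, $m\ge m_0(\rho)$ and $d\ge3m+1$.
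\end{enumerate}
\end{theorem}

The proof is in appendix~\ref{app:algo}. The pruning is exact because a wrongly named node can survive only with the support of nine other wrongly named nodes. A small set in a sparse random graph is never that dense.

\section{Comparison against AMP--BP and graph neural networks}
\subsection{Fixed depth}
\begin{theorem}\label{thm:local}
Fix $\alpha>0$ and $\mu\ge0$, and let $m\ge m_0(\alpha,\mu)$. For every $d\ge3m+1$, every $\rho\in(0,1/4]$ and every fixed $t$, the following hold on $\mathcal M(m,d)$.
\begin{enumerate}
\item[(a)] Every local estimator of depth $t$ has expected accuracy at most $1/m$ for large $N$.
\item[(b)] AMP--BP has accuracy at most $1/m$ whp after $t$ iterations.
\end{enumerate}
\end{theorem}

To give the intuition, the training neighbors of a node fix at most about $3m/4$ of the $m$ bits of its position. Each other link asks for a bit that is linearly independent of these, so the node has nothing to transmit. The proof is in appendices \ref{app:node} and \ref{app:local}.

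\paragraph{The unsupervised SBM}
The cavity method predicts the best tractable accuracy at $\rho=0$ as that of BP with an infinitesimal amount of side information \cite{DKMZ,RSZ}: one takes $N\to\infty$, then $t\to\infty$, then $\rho\to0$. In Theorem~\ref{thm:local} the constant $m_0$ does not depend on $\rho$. For the plain SBM $\mathcal M(m,m^{168})$ the prediction is therefore at most $1/m$, whereas Prune--Solve reaches $1-100/m$. This disproves the prediction for general affinity matrices.

\paragraph{Two classes}
The gap remains for binary classification. With the hypotheses of Theorem~\ref{thm:local} there is $z\ne0$, independent of $t$ and $\rho$, such that every local estimator predicts the balanced class $u_i=\psi_z(p_i)$ with expected accuracy at most $1/2+1/m$ for large $N$ (appendix~\ref{app:local}). Prune--Solve predicts this class whenever it finds $s_i$.

\subsection{Any number of iterations}
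In practice AMP--BP is run until it converges, and one could hope that it succeeds once the messages have gone around the cycles of the graph. Its marginals never concentrate.

\begin{theorem}\label{thm:all}
Fix $\alpha>0$, $\mu\ge0$ and $\rho\in(0,1/4]$. Let $m\ge m_0(\alpha,\mu,\rho)$ and $3m+1\le d\le m^{168}$. On $\mathcal M(m,d)$, whp,
\[
\sup_{t\ge0}\ \frac1{\#\{\text{test nodes}\}}\sum_{i\text{ test}}\max_s\hat u_i^t(s)\le\frac1m .
\]
\end{theorem}

In particular the mean of $\|\hat u_i^t-e_{s_i}\|^2$ over the test nodes is at least $1-2/m$ at all times, and at the fixed point if one is reached. For Prune--Solve, in the cases of Theorem~\ref{thm:algo}, it is at most $200/m$. The proof is in appendix~\ref{app:all}; it exhibits a region that the iteration on the finite graph cannot leave.

\paragraph{Below the detectability threshold}
The signal-to-noise ratio of the graph is $\lambda^2=\lambda_2^2/d$, where $\lambda_2$ is the second eigenvalue of $C/r$ in modulus. The KS threshold is $\lambda^2=1$. For $d=3m+1$ we have $|\lambda_2|\le2$ (appendix~\ref{app:design}), so $\lambda^2\le2/m$. By Theorems \ref{thm:algo}(b), \ref{thm:local} and \ref{thm:all}, the separation thus occurs with $\lambda$ and $\rho>0$ both as small as we wish.

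\section{Conclusion}
We have shown that AMP--BP, and BP for the plain SBM, are not optimal among tractable algorithms for all affinity matrices. The gap in accuracy can be arbitrarily close to one. Local estimators, such as bounded-depth GNNs with given weights, fail on the same instances, so these give a benchmark that is easy but requires a global computation.

Three questions remain open. We do not know whether BP can be beaten when all affinities are positive, since Gaussian elimination does not tolerate random extra edges. We do not cross the KS threshold at $\rho=0$, because the kinds of our unsupervised model are above it. Finally, at $\rho=0$ we bound the cavity prediction, and do not analyze a randomly initialized run whose length grows with $N$.

\appendix

\section{Construction of the model}\label{app:design}
Throughout the appendices $m$ is large and fixed, and then $N\to\infty$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $m$, $N$ or $t$. From appendix~\ref{app:local} on they may depend on $\alpha$ and $\mu$.

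We use the standard local limit of the SBM. The balls of fixed radius around finitely many random nodes converge in total variation to independent copies of a tree. In this tree a node with label $s$ has independently $\mathrm{Poisson}(C_{ss'}/r)$ children with each label $s'$. The numbers of nodes or edges with a given local property, divided by $N$, converge in probability. In our model a node of kind $\tau$ has $\mathrm{Poisson}(6m/K)$ children of each kind $\sigma\sim\tau$.

Let $k=\lceil m^{2/3}\rceil$. For a node of kind $\tau$, we call a kind $\sigma\sim\tau$ \emph{free} if no training neighbor has kind $\sigma$. The node is \emph{typical} if:
\begin{enumerate}
\item[(T1)] it has at most $4m$ links, they lead to distinct kinds, and at most $4m/5$ of them lead to training nodes;
\item[(T2)] the directions of its links to training nodes, together with the directions $a_{\tau\sigma}$ of any $k$ free kinds, are linearly independent.
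\end{enumerate}
On the tree, only the children are counted as neighbors in these definitions.

\begin{lemma}\label{lem:design}
For large $m$ one can choose $H$ and the directions so that the following hold.
\begin{enumerate}
\item[(D1)] The directions are distinct and nonzero. $H$ has no nontrivial automorphism. Its degrees are within $K^{2/3}$ of $K/2$, and its adjacency matrix is within $K^{2/3}$ of $\frac12\one\one^T$ in operator norm. Every $S(\tau,\sigma)$ has at least $K/5$ elements.
\item[(D2)] For every $f:[K]\to\F$,
\[
\Big|\sum_{\tau\ne\sigma}\Big[2\cdot\one_{\tau\sim\sigma}\,\psi_{a_{\tau\sigma}}\big(f(\tau)+f(\sigma)\big)-\one_{f(\tau)=f(\sigma)}\Big]\Big|\le K^2m^{-2}.
\]
\item[(D3)] For every $\rho\le1/4$, a tree node with any given label is typical with probability at least $1-m^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $H$ from $G(K,1/2)$ and the directions independently and uniformly. We show that each property has probability tending to one as $m\to\infty$. For (D1) this follows from \cite{ER}, Chernoff's bound and the $O(\sqrt K)$ bound on the norm of a centered random matrix.

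In (D2) the terms indexed by unordered pairs are independent, bounded and centered. By Hoeffding's inequality a given $f$ fails with probability $e^{-\Omega(K^2m^{-4})}$. There are $2^{mK}$ maps $f$, and $K\gg m^5$.

For (D3), typicality is preserved when a training neighbor becomes a test node, so take $\rho=1/4$. Given $H$ as in (D1), the number of links is Poisson with mean $3m+O(m^{-1})$. So (T1) fails with probability $O(m^2/K)+e^{-\Omega(m)}$. Fix the kinds and the training status of the children, satisfying (T1). Over the choice of the directions, (T2) fails with probability at most $K^k2^{4m/5+k-m}\le2^{-m/6}$. Markov's inequality and a union bound over $\tau$ conclude.
\end{proof}

\paragraph{Spectrum}
For each $z$, the matrix $C/r$ preserves the functions of the form $f(\tau)\psi_z(p)$. For $z\ne0$ it acts on $f$ as $6m/K$ times the adjacency matrix of the edges of $H$ with direction $z$, and there is at most one such edge. For $z=0$, by (D1), it acts as $(3m/K)\one\one^T+(d-3m)I$ up to an error of norm $O(mK^{-1/3})$. Hence $|\lambda_2|\le2$ when $d=3m+1$.

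\begin{lemma}\label{lem:sparse}
Let the edges of a graph be independent with probabilities at most $\Delta/N$. Let $\ell\in\{3,4\}$ and $x^{\ell-1}\Delta^\ell\le1$. Whp every set of $n\le xN$ nodes spans at most $\ell n$ edges.
\end{lemma}

\begin{proof}
The failure probability is at most
\[
\sum_{n\le xN}\Big(\frac{eN}n\Big)^n\Big(\frac{en\Delta}{2\ell N}\Big)^{\ell n}\le\sum_{n\le xN}\Big(\frac13\Big(\frac n{xN}\Big)^{\ell-1}\Big)^n\longrightarrow0 .\qedhere
\]
\end{proof}

Applying this to the links, with $\Delta=12m$, we obtain that whp
\begin{equation}\label{eq:sparse}
\text{every set of $n\le2m^{-7/4}N$ nodes spans at most $3n$ links.}
\end{equation}

\section{Analysis of the algorithm}\label{app:algo}
\subsection{Kinds}
\begin{lemma}\label{lem:kinds}
In both cases of Theorem~\ref{thm:algo}, whp $\hat\tau_i=\tau_i$ for all $i\in\Gamma$, at most $N/m$ nodes are outside $\Gamma$, and at most $N/m$ links have an end outside $\Gamma$.
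\end{lemma}

\begin{proof}
\emph{Semi-supervised version.} The true kind is always compatible with the training neighbors, so there is no error. A test node $i$ is in $\Gamma$ as soon as, for each $\sigma\ne\tau_i$, it has a training neighbor with kind in $S(\tau_i,\sigma)$. On the tree this fails with probability at most $Ke^{-\rho m}$. Both bounds follow, using Cauchy--Schwarz for the links.

\medskip
\emph{Unsupervised version: spectral step.} Here $d=K^{21}$. Let $A'$ be the adjacency matrix $A$ after deleting the edges at nodes of degree larger than $2d$. There are $e^{-\Omega(d)}N$ such nodes. We use the following result of \cite{LLV}. If the edges are independent with probabilities at most $\Delta/N$, then whp, whenever deleting the edges at no more than $10N/\Delta$ nodes leaves maximal degree $d'$, one has $\|A'-\E A\|=O(\sqrt\Delta+\sqrt{d'})$.

We apply it given the labels, with $\Delta=Kd$. Let $\Pi$ be the orthogonal projector onto the indicators of the kinds. Each kind has $(1+o(1))N/K$ nodes, so $\|\E A-d\Pi\|=O(m)$ and
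\begin{equation}\label{eq:spec}
\|A'-d\Pi\|=O(\sqrt{Kd}).
\end{equation}
Let $\hat\Pi$ project onto the top $K$ eigenvectors of $A'$. The Davis--Kahan theorem gives $\|\hat\Pi-\Pi\|_F^2=O(K^2/d)$.

Put $R_i=\{j:\hat\Pi_{ij}>K/(2N)\}$, and measure distances between sets by the size of the symmetric difference. The distances from $R_i$ to the set of nodes of kind $\tau_i$ sum to $O(N^2/d)$. So this distance is at most $N/\sqrt d$ for all but $O(N/\sqrt d)$ nodes; call these nodes accurate.

Call $i$ central if $R_i$ is within $2N/\sqrt d$ of $R_j$ for at least $N/(2K)$ nodes $j$. Accurate nodes are central. If $i$ is central, one of these $j$ is accurate, so $R_i$ is within $3N/\sqrt d$ of a kind. The algorithm greedily picks a maximal family of sets $R_i$, with $i$ central, at mutual distances larger than $6N/\sqrt d$. This family has exactly one set per kind. Each node is assigned to a picked set that contains it, or arbitrarily if there is none. The set $W$ of misassigned nodes has size at most $3KN/\sqrt d$.

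\medskip
\emph{Majority vote.} Each node now takes the most frequent cluster among its neighbors in $A'$. All but $e^{-\Omega(d)}N$ nodes have, in $A'$, at least $3d/4$ neighbors of their own kind and at most $d/8$ links. Such a node can be wrong only if $(A'\one_W)_i\ge d/4$. The entries of $d\Pi\one_W$ are at most $d/8$. By \eqref{eq:spec} the number of errors is therefore at most
\[
(8/d)^2\,O(Kd)\,|W|+e^{-\Omega(d)}N=O(K^2d^{-3/2})N\le K^{-29.4}N .
\]

\emph{Naming.} Two kinds are joined by $(6m+o(1))N/K^2$ edges if they are adjacent in $H$, and by none otherwise. Counting edges of $A'$ between clusters instead changes these numbers by $O(dK^{-29.4})N$. Thresholding at $N/K^2$ thus gives a copy of $H$. It has a unique isomorphism to $H$ by (D1), so the clusters are named correctly.

\medskip
\emph{The pruning leaves no error.} Suppose $i\in\Gamma$ and $\hat\tau_i\ne\tau_i$. Take $\sigma=\tau_i$ in the pruning rule. Then $i$ has nine neighbors in $\Gamma$ whose estimated kinds are neither equal nor adjacent to $\tau_i$. By \eqref{eq:C} these nine estimates are wrong. So the wrong nodes of $\Gamma$ span a graph of minimal degree at least $9$. This contradicts Lemma~\ref{lem:sparse} with $\ell=4$, $\Delta=K^{22}$ and $x=K^{-29.4}$.

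\medskip
\emph{The pruning removes little.} Let $X$ consist of the wrong nodes, and of the nodes $i$ that have fewer than $m$ neighbors with true kind in $S(\tau_i,\sigma)$ for some $\sigma\neq\tau_i$. The expected number of such neighbors is at least $6m/5$, so $|X|\le n_0:=\lceil m^{-4}N\rceil$ whp.

Repeatedly add to $X$ any node with at least seven links into $X$. If $n_0$ nodes were added, at most $2n_0$ nodes would span $7n_0$ links, against \eqref{eq:sparse}. So the process stops with $|X|\le2n_0$. Since $m-6\ge9$, no node outside $X$ is ever pruned. The number of links that touch $X$ is at most $4m|X|+e^{-\Omega(m)}N\le N/m$, where the second term accounts for nodes with more than $4m$ links.
\end{proof}

\subsection{Positions}
Let $p=(p_i)_i$ be the true positions. We say that $x\in(\F)^N$ is \emph{almost constant} if it is constant on at least $(1-70/m)N$ nodes. It \emph{violates} a link $(ij)$ if $a_{\tau_i\tau_j}\cdot(x_i+x_j)=1$.

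\begin{lemma}\label{lem:rigid}
Whp, for every $x$ that violates at most $N/m$ links, $x$ or $x+p$ is almost constant.
\end{lemma}

\begin{proof}
Condition on labels such that each group has $(1+o(1))N/r$ nodes. For $f\in(\F)^N$ put
\[
T(f)=\frac2{N^2}\sum_{i,j}\one_{\tau_i\sim\tau_j}\psi_{a_{\tau_i\tau_j}}(f_i+f_j),\qquad
c(f)=\frac1{N^2}\sum_{i,j}\one_{f_i=f_j}.
\]
Apply (D2) to the values of $f$ at one uniformly random node of each kind, and average. This gives $|T(f)-c(f)|\le2m^{-2}$ for all $f$.

For fixed $x$, the number $L$ of violated links is a sum of independent Bernoulli variables. Since $c(0)=1$ and $c(p)\le2^{1-m}$, its mean is
\[
\E L=\frac{3mN}4\big[T(0)+T(p)-T(x)-T(x+p)\big]=\frac{3mN}4\big[1-c(x)-c(x+p)+O(m^{-2})\big].
\]
Let $\beta N$ be the largest size of a level set of $x$ or of $x+p$. On the intersection of a level set of $x$ with one of $x+p$ the position is constant, so this intersection has at most $2^{1-m}N$ nodes. Each of $x$ and $x+p$ has at most $m^2$ level sets of size at least $N/m^2$. The sizes of all these sets thus sum to at most $(1+m^42^{1-m})N$. Hence $c(x)+c(x+p)\le\beta+O(m^{-2})$, and
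\[
\E L\ge\tfrac34m(1-\beta)N-N .
\]
Markov's inequality applied to $e^{-mL}$ gives
\[
\mathbb P(L\le N/m)\le e^{N-(1-e^{-m})\E L}\le e^{-\frac34m(1-\beta)N+3N}.
\]
There are at most $2^{m+1}2^N2^{m(1-\beta)N}$ vectors $x$ with a given $\beta$. Since $70(\frac34-\log2)>3+\log2$, the union bound over $1-\beta>70/m$ tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
By Lemma~\ref{lem:kinds}, $p$ solves the linear system of the algorithm, and every solution violates at most $N/m$ links. So Lemma~\ref{lem:rigid} applies to every solution $x$. If $x+p$ is almost constant, the level sets of $x$ have size at most $71N/m$. Thus a solution is almost constant if and only if it is constant on half of the nodes.

It follows that the almost constant solutions form a subspace. It does not contain $p$, so some basis vector $x$ lies outside it, and the algorithm chooses such a vector. Then $x_i=p_i+z$ for some $z$ and all but $70N/m$ nodes. The output is therefore correct on all but $71N/m$ nodes, up to the permutation $(\tau,q)\mapsto(\tau,q+z)$ of the groups.

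If $\rho>0$ the vote finds $z$. In case (a) this is because the training set is independent of $x$ and $p$. In case (b) it is because $70/m<\rho/3$. Finally there are at least $(3/4-o(1))N$ test nodes.
\end{proof}

\section{The update at one node}\label{app:node}
Consider a typical test node of kind $\tau$. Let $\Lambda$ be the span of the directions of its links to training nodes. These links confine its position to an affine subspace $E$, a coset of $\Lambda^\perp$, with $|E|\ge2^{m/5}$. We call a probability measure $\nu_0$ on $E$ \emph{flat} if
\[
\max_p\nu_0(p)\le2^{-m/10}\qquad\text{and}\qquad|\E_{\nu_0}\psi_a|\le2^{-m/20}\quad\text{for all }a\notin\Lambda .
\]
The uniform measure on $E$ is flat. We set $\eta=m^{-1/2}$.

\begin{lemma}\label{lem:node}
Let $\nu_0$ be flat and let $Q$ be a set of at most $4m$ free kinds. Let $b_\sigma\in[-1,1]$ for $\sigma\in Q$, with $|b_\sigma|\le\eta$ for all but at most $18$ of them. Define the probability measure
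\[
\nu\propto\nu_0\prod_{\sigma\in Q}(1+b_\sigma\psi_{a_{\tau\sigma}}).
\]
Then $\max_p\nu(p)\le2^{-m/11}$. Moreover $|\E_\nu\prod_{\sigma\in R}\psi_{a_{\tau\sigma}}|\le2^{-\sqrt m}$ for every set $R$ of one or two free kinds outside $Q$.
\end{lemma}

\begin{proof}
Expand the product over subsets $S\subset Q$. The absolute values of the coefficients sum to at most $2^{18}e^{4\sqrt m}$. Those with $|S|\ge k-1$ sum to at most
\[
2^{18}\sum_{j\ge k-19}\frac{(4\sqrt m)^j}{j!}\le2^{-k}.
\]
Allow $R$ to be empty. If $1\le|S\cup R|\le k$, the sum of the corresponding directions is outside $\Lambda$ by (T2), so its character has $\nu_0$-mean at most $2^{-m/20}$ in modulus.

Put $\zeta=2^{-k}+2^{18}e^{4\sqrt m}2^{-m/20}$. The case $R=\emptyset$ shows that the normalization is within $\zeta$ of $1$. For $R\ne\emptyset$ the unnormalized mean is at most $\zeta$ in modulus, which gives the second claim. The first follows from $\nu\le2^{19}e^{4\sqrt m}\nu_0$.
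\end{proof}

\section{Fixed depth}\label{app:local}
\subsection{Local estimators}
Let $O=V(V^TV)^{-1/2}$, and let $O_\perp$ complete its columns to an orthonormal basis. Put $Y=O^TB$ and $Z'=O_\perp^TB$. Then $Z'$ is a standard Gaussian matrix, independent of $V$, $Y$, the labels, the training set and the graph. It is therefore useless to a local estimator. Given the labels, any fixed number of columns $Y_i$ converge in total variation to independent vectors $\mathcal N(\gamma e_{s_i},I_r)$, with $\gamma=\sqrt{\mu/\alpha}$.

So we work on the tree, with a test node as root. We reveal these vectors down to depth $t$, and the tree, the training labels and all the kinds down to depth $t+1$.

\begin{lemma}\label{lem:tree}
For every $t$ and every $\rho\le1/4$, with probability at least $1-4m^{-3}$ the posterior of the position of the root has no atom larger than $2^{-m/11}$.
\end{lemma}

\begin{proof}
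Given the kinds, the positions are uniform subject to \eqref{eq:link}. For a test node attached to its parent by a link of direction $a$, let $b$ be the posterior mean of $\psi_a$ at its position, given the observations in its own subtree. At depth $t+1$ we have $b=0$.

The posterior of a test node given its subtree has the form $\nu$ of Lemma~\ref{lem:node}. There is one factor for each test child attached by a link, and
\[
\nu_0(p)\propto\one_E(p)\,w(p),\qquad w(p)=e^{\gamma Y_i(\tau_i,p)-\gamma^2/2}.
\]

For a typical node, $\nu_0$ is flat with probability at least $1-m^{-3}$. Indeed, all the $|Y_i(\tau_i,p)|$ are at most $m^{2/3}$ except with probability $e^{-\Omega(m^{4/3})}$. Given this event and the true position, the $w(p)$ are independent and bounded by $e^{\gamma m^{2/3}}$. All but one have the same mean, which lies in $[1/2,2]$. For $a\notin\Lambda$ we have $\sum_{p\in E}\psi_a(p)=0$. Hoeffding's inequality and a union bound over $a$ then give
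\[
\Big|\sum_{p\in E}w(p)\psi_a(p)\Big|\le|E|^{2/3}\quad\text{for all }a\notin\Lambda,\qquad\sum_{p\in E}w(p)\ge|E|/3,
\]
except with doubly exponentially small probability. This implies flatness.

Let $\delta_j$ be the probability that a test node at depth $t+1-j$ has $|b|>\eta$, maximized over its label and the kind of its parent. By Lemma~\ref{lem:node}, $|b|\le\eta$ unless one of four events occurs: the node is not typical; $\nu_0$ is not flat; a child has the kind of the parent; or at least $19$ test children attached by links have $|b|>\eta$. The number of these last children is Poisson with mean at most $4m\delta_{j-1}$. Thus
\[
\delta_0=0,\qquad\delta_j\le2m^{-3}+6m/K+(4m\delta_{j-1})^{19},
\]
and $\delta_j\le4m^{-3}$ by induction. The same bound on the exceptional events holds at the root, where we use the first claim of Lemma~\ref{lem:node}.
\end{proof}

So no estimator on the tree is correct with probability larger than $5m^{-3}$. This proves Theorem~\ref{thm:local}(a).

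For the statement on two classes, let $\nu_t$ be the posterior of the root at $\rho=1/4$. Parseval's identity gives $2^{-m}\sum_z(\E_{\nu_t}\psi_z)^2\le\max_p\nu_t(p)$. So the average over $z$ of $\E|\E_{\nu_t}\psi_z|$ is at most $5m^{-3}$. Each of these terms is nondecreasing in $t$, so a single $z$, necessarily nonzero, satisfies this bound for all $t$. Lowering $\rho$ only removes information. The best accuracy for $\psi_z(p_i)$ is thus at most $\frac12(1+5m^{-3})$.

\subsection{AMP--BP}
AMP--BP is not local. We show that it is local once finitely many global numbers are given, and we bound its accuracy uniformly in these numbers.

\begin{proof}[Proof of Theorem~\ref{thm:local}(b)]
Condition on everything except $Z'$. Since $B=OY+O_\perp Z'$, the algorithm accesses $Z'$ through $2rt$ adaptive products. These are the products $Z'x$, with $x$ a column of some $\hat U^{t'}$, and products $Z'^Ty$.

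Let $\mathcal X$ and $\mathcal Y$ be the spans of the vectors $x$ and $y$ used so far, and let $\Pi$ denote orthogonal projection. Given the past products, the block $\Pi_{\mathcal Y}^\perp Z'\Pi_{\mathcal X}^\perp$ is still standard Gaussian. A new product can therefore be written
\[
Z'^Ty=Z'^T\Pi_{\mathcal Y}y+\Pi_{\mathcal X}Z'^T\Pi_{\mathcal Y}^\perp y+\|\Pi^\perp_{\mathcal Y}y\|\,(g-\Pi_{\mathcal X}g),
\]
where $g\sim\mathcal N(0,I_N)$ is independent of the past. The first term is a combination of earlier products of the same type. By induction, each column of $F$ in \eqref{eq:amp} is a linear combination of the rows of $Y$, of the vectors $g$ drawn so far, and of the columns of the current and earlier matrices $\hat U^{t'}$.

Collect in a vector $\theta$ the coefficients of these combinations and the values of $h$ and $A_V$ up to time $t$. Its dimension does not depend on $N$. By \eqref{eq:bp}, the estimated label of $i$ is $\Phi_\theta(\mathcal B_i)$ for a fixed map $\Phi$. Here $\mathcal B_i$ is the ball of radius $t$ around $i$, marked with the training labels, the $Y_j$, the coordinates of the vectors $g$ and the initial perturbations. For each deterministic $\theta$, Lemma~\ref{lem:tree} shows that $\Phi_\theta$ is correct on the tree with probability at most $5m^{-3}$.

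For each finite labelled tree, the event that $\Phi_\theta$ is correct is defined from $\theta$ and the real marks by finitely many arithmetic operations, exponentials and comparisons. The real exponential field is o-minimal \cite{Wi}, and definable families in an o-minimal structure have finite VC dimension \cite{La}. Finitely many trees carry all but an arbitrarily small probability. So the law of large numbers for the accuracy on $n$ independent trees holds uniformly in $\theta$.

Now sample $n$ test nodes uniformly. As $N\to\infty$ their marked balls converge in total variation to $n$ independent trees. Hence, with probability tending to one as $N\to\infty$ and then $n\to\infty$, every $\Phi_\theta$ has accuracy at most $6m^{-3}$ on the sample. This includes the $\theta$ produced by the run. Given the run, the accuracy on the sample differs from the accuracy on all test nodes by $O(n^{-1/2})$ in mean. So the latter is at most $7m^{-3}$ whp.
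\end{proof}

\section{Any number of iterations}\label{app:all}
We prove Theorem~\ref{thm:all}. Let $\delta=m^{-7/4}$.

\paragraph{Properties of the instance}
Call a node \emph{identified} if it belongs to the set $\Gamma$ of the semi-supervised version of Algorithm~\ref{algo}. By \eqref{eq:bp} and \eqref{eq:C}, for $t\ge1$ the marginal of an identified node and its messages to test nodes are supported on its true kind, whatever the fields are.

Call a test node \emph{regular} if it is typical, has degree at most $2d$, and it and all its neighbors are identified. On the tree this fails with probability at most $m^{-3}+e^{-\Omega(d)}+(d+1)Ke^{-\rho m}$. So whp:
\begin{itemize}
\item at most $2m^{-3}N$ test nodes are not regular, and \eqref{eq:sparse} holds;
\item each group has $(1+o(1))N/r$ nodes, a fraction $\rho+o(1)$ of which are training nodes;
\item $\|B\|\le\|Z\|+\sqrt\mu\,\|V\|\le L_0\sqrt N$, where $L_0$ depends only on $\alpha$ and $\mu$.
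\end{itemize}
These events do not involve $t$, and the rest of the argument is deterministic.

Consider the update \eqref{eq:bp} at a regular node $i$. Its training neighbors restrict its label to $\{\tau_i\}\times E$. For $t\ge1$, a test neighbor of the same kind contributes a constant factor. A test neighbor $l$ attached by a link of direction $a$ contributes a factor proportional to $1+b^{l\to i,t}\psi_a(p)$, where $b^{l\to i,t}$ is the mean of $\psi_a$ under $\chi^{l\to i,t}$. For $t=0$ the test neighbors together contribute a constant times $1+O(d2^{-m})$, and we set $b^{l\to i,0}=0$.

\paragraph{The invariant}
For $t\ge1$ we call a test node $i$ \emph{calm} if it is regular and
\begin{enumerate}
\item[(C1)] $|b^{i\to j,t}|\le\eta$ for each link to a test node $j$;
\item[(C2)] $\max_s\hat u_i^t(s)\le2^{-m/20}$;
\item[(C3)] $\sum_{\sigma\sim\tau_i}|\E_{\hat u_i^t}\psi_{a_{\tau_i\sigma}}|\le3\sqrt K$.
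\end{enumerate}
Let $W_t$ be the set of the other test nodes, and $W_0=\emptyset$. With $L_1=\max(1,2\sqrt\mu L_0)$, we show by induction that
\begin{equation}\label{eq:inv}
|W_t|\le\delta N\qquad\text{and}\qquad\|\hat V^t\|_F\le L_1\sqrt N .
\end{equation}
This holds at $t=0$. Assume it holds at time $t$.

\paragraph{Gaussian mixture part}
We have $0\preceq\Sigma\preceq\frac\mu N\sum_i\mathrm{diag}(\hat u_i^t)$, so $\|\Sigma\|\le\mu(2/r+\delta+2^{-m/20})\le1/2$. Also $\|\hat U^t\|_F\le\sqrt N$ and $\|(I+A_U)^{-1}\|\le1$. By \eqref{eq:amp},
\[
\|\hat V^{t+1}\|_F\le\sqrt\mu L_0\sqrt N+\tfrac12\|\hat V^t\|_F\le L_1\sqrt N,\qquad\|F\|_F=O(\sqrt N),\qquad\mathrm{tr}\,A_V=O(1).
\]
Put $\varphi_i(s)=F_{is}-(A_V)_{ss}/2$. All but $O(m^{-2})N$ nodes then satisfy
\begin{equation}\label{eq:phi}
\|\varphi_i\|_2\le m/100,\qquad\text{and hence}\qquad\|e^{\varphi_i}-1\|_2\le e^{m/100},
\end{equation}
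where the norms are Euclidean on $\mathbb R^r$.

\paragraph{The field $h$}
By \eqref{eq:C}, up to a term that depends only on $\tau$,
\[
h_{(\tau,p)}=\frac{6m}N\sum_i\sum_{\sigma\sim\tau}\psi_{a_{\tau\sigma}}(p)\sum_q\hat u_i^t(\sigma,q)\,\psi_{a_{\tau\sigma}}(q).
\]
The training nodes contribute $o(1)$, because they are equidistributed and the directions are nonzero. At $t=0$ the test nodes contribute zero. For $t\ge1$ the nodes of $W_t$ contribute at most $6m\delta$ in modulus. The calm nodes contribute at most $6m\,g(\tau)$, where $g\ge0$ and $\sum_\tau g(\tau)\le3\sqrt K$ by (C3).

So $g(\tau)\le\delta$ except for at most $3\sqrt K/\delta$ kinds, and these contain at most $4m^{-9/4}N$ nodes. For every other kind,
\begin{equation}\label{eq:h}
h_{(\tau,\cdot)}\text{ is within }13m\delta=13m^{-3/4}\text{ of a constant.}
\end{equation}

\paragraph{SBM part}
Let $i$ be a regular node that satisfies \eqref{eq:phi}, whose kind satisfies \eqref{eq:h}, and that has at most $18$ links into $W_t$. We show that it is calm at time $t+1$.

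Its new marginal, and its new message to a test node, are each proportional to $G\nu$. Here $\nu$ is as in Lemma~\ref{lem:node} with $\nu_0$ uniform on $E$, and $Q$ is the set of kinds of the linked test neighbors that enter the product. The function $G$ is $e^{\varphi_i}$ times a function that is uniformly $1+O(m^{-3/4})$. By \eqref{eq:phi} and $\max\nu\le2^{-m/11}$,
\[
\|G-1\|_{L^2(\nu)}\le O(m^{-3/4})+2\cdot2^{-m/22}e^{m/100}=O(m^{-3/4}).
\]

For the message along a link to a test node $j$, the kind $\tau_j$ is free and outside $Q$ by (T1). Lemma~\ref{lem:node} gives $|b^{i\to j,t+1}|=O(m^{-3/4})\le\eta$, which is (C1).

The atoms of the marginal are at most $2e^{m/100}2^{-m/11}\le2^{-m/20}$, which is (C2).

By Lemma~\ref{lem:node}, the characters $\psi_{a_{\tau_i\sigma}}$ with $\sigma$ free and outside $Q$ have a Gram matrix in $L^2(\nu)$ of norm at most $1+K2^{-\sqrt m}\le2$. The density $G/\E_\nu G$ has squared norm at most $2$. So the squares of the means of these characters under the marginal sum to at most $4$. There are at most $4m$ other kinds adjacent to $\tau_i$. The sum in (C3) is thus at most $2\sqrt K+4m\le3\sqrt K$.

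\paragraph{Closing the induction}
Fewer than $\delta N/2$ nodes have $19$ or more links into $W_t$. Otherwise take a set $X$ of $\lceil\delta N/2\rceil$ such nodes. Then $X\cup W_t$ has at most $3|X|\le2\delta N$ nodes and spans at least $19|X|/2$ links, against \eqref{eq:sparse}. Therefore
\[
|W_{t+1}|\le\big(2m^{-3}+O(m^{-2})+4m^{-9/4}+\delta/2\big)N\le\delta N,
\]
and \eqref{eq:inv} holds for all $t$. By (C2), the average of $\max_s\hat u_i^t(s)$ over the test nodes is at most $2\delta+2^{-m/20}\le1/m$ at every iteration. \qed

\end{document}
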